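# How Many Variables Must a Penalty Couple? Sharp Limits of Correlation-Aware Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection predicts at the rate $\sigma^2s\log(ep/s)/n$ on every design, while Lasso needs weak correlations. Many penalties, including the Independently Interpretable Lasso, address this with terms that couple pairs or small groups of variables. We determine what such terms can achieve. Consider any design-dependent penalty that is a sum of functions of $d$ coefficients each and keeps the objective convex. For $p\le n$ and $s\ge3$, the best worst-case risk is of order $\sigma^2\{p-d+s\log(ep/s)\}/n$. Thus coupling 99% of the variables gains only a constant factor over ordinary least squares. Convex pairwise penalties can be inconsistent even with two exactly uncorrelated active variables. Without convexity the answer reverses: every design has a pairwise penalty for which, with high probability, the only local minimizer at least as good as the zero vector attains the rate of best subset selection.

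## 1 Introduction

Correlated features are a central difficulty in sparse regression. Best subset selection attains the fast rate $1/n$ for prediction regardless of the correlations. Lasso attains it under restricted eigenvalue conditions, and otherwise guarantees only the slow rate $1/\sqrt n$. Zhang, Wainwright and Jordan [2] showed that this defect is shared by all coordinate-separable penalties that increase with the magnitudes of the coefficients.

A natural remedy is to let the penalty use the correlations. The Independently Interpretable Lasso (IILasso) of Takada, Suzuki and Fujisawa [1] adds a term $R_{jk}|\beta_j||\beta_k|$ for each pair of variables. Their analysis relaxes the restricted eigenvalue condition, is most favorable when the active variables are uncorrelated, and extends to sparse local minimizers under a stronger assumption. It leaves a basic question open. Can some pairwise penalty remove the conditions on the design altogether? If not, how many variables must be coupled?

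We answer as follows.

- With a convex objective, the best worst-case risk among penalties that couple $d$ variables at a time is of order $\sigma^2\{p-d+s\log(ep/s)\}/n$ for $p\le n$. The fast rate requires $d=p-O(s\log(ep/s))$.
- For convex penalties, the lower bound survives oracle tuning. A bound of order $\sigma^2p/(dn)$ holds with only two uncorrelated active variables.
- For each fixed $d$, the slow rate is unavoidable on $\ell_1$ balls under convexity and a mild sign symmetry. This holds for all $p\ge n$.
- The nonconvex versions of IILasso also fail in the worst case. However, every design has another nonconvex pairwise penalty that attains the fast rate without spurious local minima below the level of the zero vector.

Section 2 defines the penalty classes and reviews earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_j$ is a coordinate vector, and $|\beta|$ is taken elementwise. $\beta_I$ is the restriction of $\beta$ to $I\subset[p]=\{1,\dots,p\}$. We write $a\asymp b$ if the ratio is bounded above and below by universal positive constants.

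## 2 Problem Formulation

### 2.1 Penalties of Order $d$

We observe $y=X\beta^*+\sigma z$, where $z\sim N(0,I_n)$ and the $p$ columns of $X$ satisfy $\|X_j\|^2=n$. Put $r_{jk}=X_j^\top X_k/n$ and
$$\Theta(s,B)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le B\},\qquad \mathcal R(\hat\beta,\Theta)=\sup_{\beta^*\in\Theta}\frac1n\mathrm E\|X(\hat\beta-\beta^*)\|^2 .$$
The estimators minimize
$$L_f(\beta)=\frac1{2n}\|y-X\beta\|^2+f(\beta).$$

**Definition 1.** A penalty has *order $d$* if $f(\beta)=\sum_{|I|=d}f_I(\beta_I)$ for some functions $f_I:\mathbb R^d\to\mathbb R$. The class $\mathcal C_d(X)$ consists of all estimators that minimize $L_f$ for every $y$, where $f$ has order $d$ and $L_f$ is convex.

The penalty may depend arbitrarily on $X,\sigma,s,B$, but not on $y$. Its terms need not be convex, symmetric or efficiently computable.

Lasso and Elastic Net have order 1. The IILasso penalty
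$$\lambda\Big(\|\beta\|_1+\frac\alpha2|\beta|^\top R|\beta|\Big),\qquad R_{jk}=R_{kj}\ge0,\tag{1}$$
has order 2, and is convex for $R_{jk}=r_{jk}^2$. Other penalties of order 2 are Pairwise Elastic Net, Uncorrelated Lasso and Exclusive Group Lasso (see [1]), OSCAR, the fused Lasso on any graph, and every quadratic form. A sum of group norms has the order of its largest group. Trace Lasso and Lasso with a dense preconditioner generally do not have low order.

Three nearly identical columns illustrate the obstacle. A difference of two of them can carry a real signal with large coefficients. A convex penalty must therefore be almost flat on the plane $\beta_1+\beta_2+\beta_3=0$. To remove noise, it should also threshold the sum of the three coefficients. A pairwise penalty can express $(\beta_1+\beta_2+\beta_3)^2$, but it cannot express $|\beta_1+\beta_2+\beta_3|$.

### 2.2 Related Work

One line of work gives lower bounds for particular estimators. Candès and Plan [3], Foygel and Srebro [4], and Dalalyan, Hebiri and Lederer [5] construct bad designs for Lasso. Kelner, Koehler, Meka and Rohatgi [6] treat preconditioned Lasso under Gaussian designs.

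The closest result is [2]. For separable penalties that are even and nondecreasing in each $|\beta_j|$, it exhibits a local minimizer with risk at least of order $\min\{\sigma^2,\sigma B/\sqrt n\}$, even under oracle tuning. It does not cover coupled coefficients. We borrow the use of nearly identical columns from [2, 3]. Our design with uncorrelated active variables is built on that of [5].

Another line proves computational hardness for estimators with sparse output [7, 8, 9]. Our lower bounds allow dense output and use no complexity assumption.

Three further ideas come from elsewhere. Lemma A.1 removes terms by successive differences, as in the classical proof of the Darmois–Skitovich theorem [10]. Lemma A.2 is a real analogue of expander codes [11]. The upper bound in Theorem 1 is Q-aggregation [12] written as a penalty.

## 3 Theoretical Results

Throughout, $c_0>0$ is the universal constant of Lemma A.2.

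### 3.1 Interaction Order under Convexity

**Theorem 1.** *Let $5\le p\le n$, $3\le s\le p$ and $1\le d\le p$.*

*(a) There are a design $X$ and a radius $B<\infty$ such that every $\hat\beta\in\mathcal C_d(X)$ satisfies*
$$\mathcal R(\hat\beta,\Theta(3,B))\ge\frac{c_0}{400}\,\frac{\sigma^2(p-d)}n .$$

*(b) For every design $X$, some $\hat\beta\in\mathcal C_d(X)$ satisfies*
$$\mathcal R(\hat\beta,\Theta(s,\infty))\le\frac{\sigma^2}n\big\{p-d+16s\log(2ep/s)\big\}.$$

Appendix A contains the proof. On an orthogonal design with $B$ large, every estimator has risk at least of order $\sigma^2s\log(ep/s)/n$ (see, e.g., [13]). Therefore
$$\boxed{\ \sup_{X,\,B}\ \inf_{\hat\beta\in\mathcal C_d(X)}\mathcal R(\hat\beta,\Theta(s,B))\ \asymp\ \frac{\sigma^2}n\big\{p-d+s\log(ep/s)\big\}.\ }$$
For $p=n$ and $d\le0.99p$, the entire class is inconsistent for three active variables. Best subset selection has risk $O(\sigma^2\log n/n)$ on the same problems.

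One might hope that adaptive tuning helps, or that the difficulty disappears when the active variables are uncorrelated. Let $\Theta_\perp(B)$ consist of the vectors in $\Theta(2,B)$ whose active columns are orthogonal.

**Theorem 2.** *Let $5\le p\le n$ and $d<p$. In each part there are a design and a radius $B<\infty$ for which the bound holds for every convex penalty $f$ of order $d$.*

*(a) If $\hat\beta$ minimizes $L_{\hat\lambda f}$, where $\hat\lambda\ge0$ may depend on both $y$ and $\beta^*$, then*
$$\mathcal R(\hat\beta,\Theta(4,B))\ge\frac{\sigma^2}{400n}\{c_0(p-d)-1\}.$$

*(b) If $p\ge2(d+2)$ and $\hat\beta$ minimizes $L_f$, then*
$$\mathcal R(\hat\beta,\Theta_\perp(B))\ge\frac{\sigma^2}{400n}\Big\lfloor\frac p{d+2}\Big\rfloor .$$

The proof is in Appendix B. By part (b), a condition involving the inactive variables, such as the generalized restricted eigenvalue condition of [1], is needed for every convex pairwise penalty.

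### 3.2 Convergence Rate

The radii above come from a compactness argument. For fixed $d$ we can quantify the dependence on $B$.

Call $f$ *sign-neutral* if it is unchanged by $\beta_J\mapsto-\beta_J$ whenever $r_{jk}=0$ for all $j\in J$ and $k\notin J$. This holds for every function of $|\beta|$, hence for (1) and for the penalties in [2]. It also holds for quadratic forms that couple only correlated variables.

**Theorem 3.** *For each $d\ge2$ there is $c_d>0$ with the following property. If $p\ge n\ge d+2$ and $\sigma/\sqrt n\le B<\infty$, there is a design on which every $\hat\beta\in\mathcal C_d(X)$ with a sign-neutral penalty satisfies*
$$\mathcal R(\hat\beta,\Theta(2,B))\ge c_d\min\Big\{\sigma^2,\frac{\sigma B}{\sqrt n}\Big\}.$$

See Appendix C. Lasso attains the rate $\sigma B\sqrt{\log p/n}$ on every design [2, Proposition 2]. Within this class, interactions of bounded order therefore gain at most a logarithmic factor in the worst case.

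### 3.3 Local Optimality without Convexity

We first show that no choice of $R$ makes IILasso work on all designs.

**Proposition 4.** *Let $p$ be even and $4\le p\le n$. There are a design and a radius $B<\infty$ such that, for all $\lambda,\alpha\ge0$ and all $R$ in (1), every estimator that returns a stationary point satisfies $\mathcal R(\hat\beta,\Theta(4,B))\ge\sigma^2p/(800n)$.*

In view of [2], one might expect every pairwise penalty to have bad local minimizers on some design. This is false.

**Theorem 5.** *Let $X$ be any design with $p\ge4$, and let $B<\infty$. Let $\Theta$ be a closed subset of $\Theta(s,B)$ containing $0$. For all $\gamma\in(0,1)$ and $\eta>0$, there is a penalty $f=\sum_{j<k}f_{jk}(\beta_j,\beta_k)$ with nonnegative Lipschitz terms and the following property.*

*For each $\beta^*\in\Theta$, with probability at least $1-\gamma$, the objective has exactly one local minimizer $\tilde\beta$ with $L_f(\tilde\beta)\le L_f(0)$. It lies within $\ell_1$ distance $\eta$ of $\Theta$, and for a universal constant $C$,*
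$$\frac1n\|X(\tilde\beta-\beta^*)\|^2\le\frac{C\sigma^2}n\big\{s\log(ep/s)+\log(1/\gamma)\big\}.$$
*If the terms may instead be lower semicontinuous with values in $[0,\infty]$, then $\tilde\beta$ can be made the only local minimizer of finite value.*

The proofs are in Appendices D and E. Taking $\Theta$ to be the sparse vectors with weakly correlated active variables gives an estimate arbitrarily close to a model that is interpretable in the sense of [1].

Theorem 5 concerns the landscape and does not give an efficient algorithm. The penalty has a description of size exponential in $s$, and coordinate descent can stop at points that are not local minimizers.

## 4 Conclusion

Pairwise terms cannot remove the need for conditions on the design while the objective is convex. A convex formulation must couple almost all variables in a single term. Nonconvex pairwise terms do suffice, so the obstruction for local minimizers in [2] ends at order one.

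Theorems 1 and 2 assume $p\le n$. When $p$ is much larger than $n$, redundant columns can serve as auxiliary variables, and the exact dependence on $d$ remains open.

## A Proof of Theorem 1

### A.1 Preliminaries

We use four standard facts.

**(F1)** Suppose $\mathrm{conv}\{\mu_i\}$ contains the closed $\rho$-neighborhood of a convex set $K$, and $\|w_i-\mu_i\|\le\rho$ for all $i$. Then $\mathrm{conv}\{w_i\}\supset K$. This follows by comparing support functions.

**(F2)** A convex function with oscillation at most $M$ on a ball of radius $\rho$ is $2M/\rho$-Lipschitz on the ball of half the radius. Hence a locally bounded sequence of convex functions has a locally uniformly convergent subsequence.

**(F3)** If $\Pi$ is an orthogonal projection of rank $k\ge1$ and $b$ is fixed, then $\mathrm P(\|\Pi z-b\|^2\le k/50)\le(e/50)^{k/2}<1/4$. This follows from Anderson's inequality and the Chernoff bound.

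**(F4)** Take a matrix with at most $p$ columns and a set $S^*$ with $|S^*|\le s$. Let $P_S$ project onto the span of the columns in $S$, and let $W=\max_{|S|\le s}\|P_{S\cup S^*}z\|^2$. Then $\mathrm Ee^{W/4}\le\binom ps2^s\le(2ep/s)^s$.

The following setting is shared by Appendices A, B and D. Take $X=\sqrt n\,QA$, where $A$ is $p\times p$ and $Q$ has orthonormal columns. After projecting and rescaling, we have
$$y=\mu+z,\qquad\mu=A\beta^*,\qquad z\sim N(0,I_p),\qquad L_f=\tfrac12\|y-A\beta\|^2+f(\beta).$$
We write $\hat\mu=A\hat\beta$ and measure risk in units of $\sigma^2/n$. Rescaling columns changes $B$, but preserves order, convexity, sparsity and orthogonality. We may therefore ignore column normalization.

For a positive semidefinite matrix $G_0$, put
$$V=\ker G_0,\qquad E=V^\perp,\qquad r=\dim E,\qquad A_\varepsilon=(G_0+\varepsilon^2I)^{1/2}.$$
Thus $A_\varepsilon=\varepsilon I$ on $V$. Let $\Pi$ project onto $E$, and write points as $(u,v)\in E\times V$. The key condition is
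$$E\text{ contains no nonzero vector with at most }d\text{ nonzero entries.}\tag{A.1}$$

Each lower bound is proved by contradiction. We assume that for every small $\varepsilon$, some estimator of the relevant kind has risk at most $\delta^2$ for $A=A_\varepsilon$ and $B=\varepsilon^{-2}$. Call an outcome *good* if
$$\|\hat\mu-\mu\|\le2\delta\quad\text{and}\quad\|z\|\le4\sqrt p.$$
By Markov's inequality, this has probability at least $11/16$ for each signal. Constants $c,C$ may depend on $G_0,d,\delta$ and a fixed spanning set of $V$. Limits are along subsequences $\varepsilon\to0$.

**Lemma A.1.** *Assume (A.1). Let $f_\varepsilon$ have order $d$, and put $\phi_\varepsilon=f_\varepsilon\circ A_\varepsilon^{-1}$. Suppose $\phi_\varepsilon$ converges locally uniformly to a continuous function on $\{\|u\|<\rho\}\times O$, where $O\subset V$ is open. Then it converges locally uniformly on $E\times O$. For each $v\in O$, the limit is a polynomial in $u$ of degree at most $pK$, where $K=\binom pd$.*

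*Proof.* For $|I|=d$, the restriction map $V\to\mathbb R^I$ is onto. Otherwise a nonzero vector supported on $I$ would belong to $E$.

Given $h\in E$, choose $b\in E$ with $A_0b=h$, and $v_I\in V$ with $(b+v_I)_I=0$. A difference in the direction $b+v_I$ annihilates the term $f_I$. Difference operators commute, so the product of these $K$ operators annihilates $f_\varepsilon$. With $h_{I,\varepsilon}=A_\varepsilon(b+v_I)$, this says
$$\phi_\varepsilon(w)=\sum_{\mathcal J\ne\emptyset}(-1)^{|\mathcal J|+1}\phi_\varepsilon\Big(w-\sum_{I\in\mathcal J}h_{I,\varepsilon}\Big),\tag{A.2}$$
where $\mathcal J$ ranges over families of $d$-sets. Every $h_{I,\varepsilon}$ tends to the same vector $h$.

For $w=(u,v)$ with $\|u\|<(1+1/K)\rho$, take $h=u/(K+1)$. The points $w-h,\dots,w-Kh$ lie in the region of convergence. By (A.2), convergence to a continuous limit also holds uniformly near $w$. Iterating covers $E\times O$.

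In the limit, (A.2) states that all $K$-th differences along $E$ vanish. On each line in $E$, the limit therefore agrees with a polynomial of degree less than $K$ at all dyadic points, and hence everywhere. Interpolating in each coordinate proves the claim. ∎

**Lemma A.2.** *There is a universal $c_0>0$ such that for $p\ge5$ and $1\le d<p$, some subspace $V$ spanned by 3-sparse vectors satisfies (A.1) and $r\ge c_0(p-d)$.*

*Proof.* For a universal $\kappa>0$, there is a 4-regular graph on $[p]$ in which every set $I$ has at least $4\kappa\min(|I|,p-|I|)$ boundary edges. For large $p$ this follows from [14]. For the remaining $p$, any connected 4-regular graph works after reducing $\kappa$.

Orient the edges along an Euler tour. Let $S_t$ consist of $t$ and its two out-neighbors, and put $N(I)=\{t:S_t\cap I\ne\emptyset\}$. Half of the boundary edges enter $I$, so
$$I\subset N(I),\qquad|N(I)|\le3|I|,\qquad|N(I)\setminus I|\ge\lceil\kappa\min(|I|,p-|I|)\rceil .$$

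Put $\ell=\lceil3/\kappa\rceil$ and $c_0=\min(\kappa,5^{-2\ell})$. Greedily choose a set $D$ of $\lceil c_0(p-d)\rceil$ vertices with pairwise distances greater than $2\ell$. We claim that
$$|N(I)\setminus D|\ge|I|\quad\text{whenever }|I|\le d.\tag{A.3}$$
Equivalently, $|N(I)\cap D|\le|N(I)\setminus I|$.

Let $I$ be a minimal counterexample. Then $|I|<p/2$, since otherwise $|N(I)\setminus I|\ge\lceil\kappa(p-d)\rceil\ge|D|$. Also $|N(I)\cap D|\ge2$. The set $N(I)$ is connected, since otherwise $I$ splits into parts with disjoint sets $N(\cdot)$, one of which violates (A.3).

Each point of $N(I)\cap D$ therefore has at least $\ell$ points of $N(I)$ within distance $\ell$. These neighborhoods are disjoint, so
$$|N(I)\cap D|\le3|I|/\ell\le\kappa|I|\le|N(I)\setminus I|,$$
a contradiction.

Form a matrix with one row $v_t$ for each $t\notin D$, having generic entries on $S_t$ and zeros elsewhere. By (A.3) and Hall's theorem, any $d$ columns can be matched to distinct rows. They are therefore linearly independent. Take $V$ to be the row space. Then $E$ is the kernel, satisfies (A.1), and has dimension at least $|D|$. ∎

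### A.2 Lower Bound

Assume $d<p$. Take $V$ from Lemma A.2, $G_0=\Pi$ and $\delta^2=r/400$. Put
$$F_\varepsilon(w)=\tfrac12\|w\|^2+f_\varepsilon(A_\varepsilon^{-1}w),$$
normalized so that $F_\varepsilon(0)=0$. This function is convex, and $y\in\partial F_\varepsilon(\hat\mu)$.

The set $\mathcal A=\{\pm A_0e_j\}\cup\{\pm v_t\}$ spans $\mathbb R^p$. Fix $T\ge1$. The signals $\pm Te_j$ and $\pm Tv_t/\varepsilon$ are admissible for small $\varepsilon$, and their means converge to the points $Ta$, $a\in\mathcal A$. A good outcome for each signal gives points $w,y$ with
$$y\in\partial F_\varepsilon(w),\qquad\|w-Ta\|\le C,\qquad\|y-Ta\|\le C.\tag{A.4}$$
In particular, $F_\varepsilon(w)\le\langle y,w\rangle\le CT^2$.

For large $T$, (F1) gives $F_\varepsilon\le CT^2$ on the ball of radius $cT$. A lower bound follows from $F_\varepsilon(w)\ge-F_\varepsilon(-w)$. By (F2), a subsequence converges locally uniformly to a convex function $F$ with $|F(w)|\le C(1+\|w\|^2)$.

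By Lemma A.1, $F$ is a polynomial in $u$. The growth bound limits its degree to two:
$$F(u,v)=\tfrac12u^\top M(v)u+\langle b(v),u\rangle+k(v).$$
Given $v,v'$ and $0<\theta<1$, write $v=\theta v'+(1-\theta)v''$. Convexity gives
$$F(\theta tu,v)\le\theta F(tu,v')+(1-\theta)F(0,v'').$$
Divide by $t^2$, and let $t\to\infty$ and then $\theta\to1$. We obtain $M(v)\preceq M(v')$, so $M$ is constant. Next, $t\langle b(v),u\rangle+k(v)$ is convex in $v$ for every real $t$. Letting $t\to\pm\infty$ shows that $b$ is affine.

Consequently there are a linear map $\Lambda$ and a vector $b_0$ such that $y\in\partial F(w)$ implies $\Pi y=\Lambda w+b_0$. Pass to the limit in (A.4), divide by $T$, and let $T\to\infty$. This gives $\Lambda a=\Pi a$ for all $a\in\mathcal A$, so $\Lambda=\Pi$.

Finally take $\beta^*=0$. By (F3), for each $\varepsilon$ some good outcome has $\|\Pi z-b_0\|^2\ge r/50$. A limit $(z,w)$ of the corresponding pairs $(z,\hat\mu)$ satisfies $\Pi z-b_0=\Pi w$. But $\|w\|^2\le4\delta^2=r/100$, a contradiction. ∎

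### A.3 Upper Bound

Fix $J\subset[p]$ with $|J|=d$. Let $P$ project onto the span of the columns of $A$ outside $J$, and put $Z=(I-P)A_J$. For $\nu$ in the range of $Z$, define
$$\Omega(\nu)=\inf\sum_i\theta_i\|\nu_i\|^2,$$
where the infimum is over convex combinations $\nu=\sum_i\theta_i\nu_i$ with $\nu_i=Zb_i$ and $\|b_i\|_0\le s$. This function is finite and convex. It satisfies $\Omega(\nu)\ge\|\nu\|^2$, with equality at $\nu^*=Z\beta_J^*$.

Take $f(\beta)=\frac14\{\Omega(\nu)-\|\nu\|^2\}$ with $\nu=Z\beta_J$. This penalty has order $d$. Up to a constant,
$$L_f=\tfrac12\|P(y-A\beta)\|^2+\tfrac14\|\nu\|^2+\tfrac14\Omega(\nu)-\langle\nu^*+z,\nu\rangle .$$
The objective is convex and attains its minimum. Since $\beta_{J^c}$ is free, $P\hat\mu=Py$, which contributes at most $p-d$ to the risk.

Comparing the last three terms at $\hat\nu$ and at $\nu^*$ gives
$$\tfrac14\|\hat\nu-\nu^*\|^2+\inf\sum_i\theta_i\Big\{\tfrac14\|\nu_i-\nu^*\|^2-\langle z,\nu_i-\nu^*\rangle\Big\}\le0,$$
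where the infimum is over representations of $\hat\nu$. Each expression in braces is at least $-W$, with $W$ as in (F4) for $Z$. Thus $\mathrm E\|\hat\nu-\nu^*\|^2\le4\,\mathrm EW\le16s\log(2ep/s)$. ∎

## B Proof of Theorem 2

In both parts we take $\delta^2=(r-1)/400$.

### B.1 Oracle Tuning

Use the matrix $G_0$ of Appendix A.2. We may assume $r\ge2$. Fix $T$ so that $T\,\mathrm{conv}\{\pm v_t\}$ contains the ball of radius $4\delta+2$ in $V$. Let $U$ be large; no constant below depends on $U$. Consider the finitely many 4-sparse signals
$$\pm Ue_j\pm Tv_t/\varepsilon .$$
Their means converge to $(\pm UA_0e_j,\pm Tv_t)$.

**A common normalization.** For each signal, take a median of $\hat\lambda$ conditional on a good outcome. Let $\lambda^\circ$ be the smallest of these medians, attained at $\beta^\circ$. Along a subsequence, the indices and signs of $\beta^\circ$ are fixed. Under $\beta^\circ$, the event
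$$\mathcal G=\{\text{the outcome is good and }\hat\lambda\le\lambda^\circ\}$$
has probability at least $11/32>1/4$. By (F3), it contains an outcome with $\|z\|>2\delta$. For any such outcome $\hat\mu\ne y$, so $\hat\lambda>0$. Hence $\lambda^\circ>0$.

Put $\phi_\varepsilon=\lambda^\circ f_\varepsilon\circ A_\varepsilon^{-1}$. Whenever $\hat\lambda>0$,
$$(\lambda^\circ/\hat\lambda)(y-\hat\mu)\in\partial\phi_\varepsilon(\hat\mu).\tag{B.1}$$
Each signal has a good outcome with $\hat\lambda\ge\lambda^\circ$. Call the resulting $\hat\mu$ its *anchor*. At every anchor, $\phi_\varepsilon$ has a subgradient of norm at most $C$. Subtract a constant so that $\phi_\varepsilon$ vanishes at the anchor $w^\circ$ of $\beta^\circ$. Then
$$\phi_\varepsilon(w)\le C\|w-w^\circ\|\ \text{ at anchors},\qquad\phi_\varepsilon(w)\ge-C\|w-w^\circ\|\ \text{ everywhere}.\tag{B.2}$$

**The penalty is nearly affine along $E$.** By (F1), the convex hull of the anchors contains
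$$\{\|u\|<cU\}\times\{\|v\|<2\delta+1\}.$$
On this set $|\phi_\varepsilon|\le CU$. Apply (F2) and Lemma A.1, and call the limit $\phi$.

Fix one index $t$. Let $\bar w$ be the average of the two anchors whose signals have the same first summand as $\beta^\circ$ and second summands $\pm Tv_t/\varepsilon$. Then $\|\bar w-w^\circ\|\le C$ and $\phi_\varepsilon(\bar w)\le C$. Along a subsequence, $\bar w\to(\bar u,\bar v)$ with $\|\bar u\|\le CU$ and $\|\bar v\|\le2\delta$.

The polynomial $q=\phi(\cdot,\bar v)$ has bounded degree and is bounded by $CU$ on a ball of radius $cU$. Rescale by $U$ and use equivalence of norms on polynomials. The Hessian of $q$ then has norm at most $C/U$ on the ball of radius $\|\bar u\|+U$.

Choose an $(r-1)$-dimensional subspace $E'\subset E$ orthogonal to $\nabla q(\bar u)$. By Taylor's theorem and locally uniform convergence, for small $\varepsilon$,
$$\phi_\varepsilon(\bar w+\xi)\le C\qquad\text{for all }\xi\in E'\text{ with }\|\xi\|=\sqrt U.\tag{B.3}$$

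**Contradiction.** Let $\Pi'$ project onto $E'$. By (F3), some outcome in $\mathcal G$ has $\|\Pi'z\|\ge\sqrt{(r-1)/50}=2\sqrt2\,\delta$. For this outcome $0<\hat\lambda\le\lambda^\circ$. Take $\xi=\sqrt U\,\Pi'z/\|\Pi'z\|$. From (B.1) and (B.2),
$$\phi_\varepsilon(\bar w+\xi)\ge-C+\frac{\lambda^\circ}{\hat\lambda}\Big\{(2\sqrt2-2)\delta\sqrt U-C\Big\}.$$
For large $U$ this contradicts (B.3). ∎

### B.2 Uncorrelated Active Variables

Let $m=\lfloor p/(d+2)\rfloor\ge2$. Split $[p]$ into $2m$ groups $(k,\pm)$, $k\in[m]$, each with more than $d/2$ elements. Take orthonormal vectors $u_0,\dots,u_m$, and assign $(u_0\pm u_k)/\sqrt2$ to each index in group $(k,\pm)$. Let $G_0$ be the Gram matrix of the assigned vectors.

The space $E$ consists of the vectors with value $a_0\pm a_k$ on group $(k,\pm)$, so $r=m+1$. A nonzero vector of this form is nonzero on at least two groups. Thus (A.1) holds.

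Consider all pairs $S=\{j,j'\}$ with $j$ in $(k,+)$ and $j'$ in $(k,-)$ for some $k$. The corresponding columns of $A_\varepsilon$ are orthogonal. Put $b_S=e_j+e_{j'}$, and let $\bar b$ be the average of these vectors. A vector is orthogonal to all differences $b_S-b_{S'}$ exactly when it belongs to $E$. Hence these differences span $V$.

Use the signals $Tb_S/\varepsilon\pm Te_j$ with $j\in S$, and translate the coefficient space by $\beta^0=T\bar b/\varepsilon$. The translated means converge to $T(b_S-\bar b\pm A_0e_j)$. These points span $\mathbb R^p$ and average to zero, so their convex hull contains a ball of radius $cT$ about the origin.

Fix $T$ large, and put $\phi_\varepsilon(w)=f_\varepsilon(\beta^0+A_\varepsilon^{-1}w)$. Choose anchors as in Appendix B.1, with $\hat\lambda=\lambda^\circ=1$ and any of these signals as $\beta^\circ$. Then (B.2) holds after subtracting a constant. By (F1), $|\phi_\varepsilon|\le C$ on the unit ball. By Lemma A.1, $\phi_\varepsilon(\cdot,0)$ converges locally uniformly on $E$ to a polynomial $q$.

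Now use the signals $\pm\varepsilon^{-2}e_j$. Good outcomes give points within $2\delta/\varepsilon$ of them at which $f_\varepsilon$ has a subgradient of norm at most $C$. By (F1), $f_\varepsilon$ has oscillation at most $C\varepsilon^{-2}$ on the ball of radius $c\varepsilon^{-2}$ about zero. By (F2), it is $C$-Lipschitz on the ball of half that radius.

Since $\|\beta^0\|\le C/\varepsilon$ and $A_\varepsilon^{-1}$ is uniformly bounded on $E$, the polynomial $q$ is Lipschitz. It is therefore affine. Hence (B.3) holds with $\bar w=0$ for every fixed $U$, and the last paragraph of Appendix B.1 gives a contradiction. ∎

## C Proof of Theorem 3

Here constants depend only on $d$. Rescale so that $B=1$ and $y=A\beta^*+\tau z$, where $A=X/\sqrt n$ and $\tau=\sigma/(B\sqrt n)\le1$ in the original units. Put
$$N=d+1,\qquad m=\min\{\lfloor1/\tau\rfloor,\lfloor(n-1)/N\rfloor\},$$
$$\delta=\kappa\tau\sqrt m,\qquad\varepsilon=8\sqrt N\delta,\qquad\omega=2\varepsilon^2+\tau\sqrt{2mN}\,\delta,$$
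where $\kappa>0$ is a small constant. Note that $m\tau\le1$ and $\omega\le C\kappa m\tau^2$.

The design has $m$ mutually orthogonal blocks of $N$ columns, with correlation $1-\varepsilon^2$ within each block. All remaining columns are copies of one vector orthogonal to these blocks. The rank is at most $2mN$. Write $e_{k,i}$ for coordinate $i$ of block $k$. Let $V$ consist of the vectors supported on the $m$ blocks whose sum in each block is zero.

Suppose the risk is at most $\delta^2$. A contradiction will prove the theorem, because $m\tau^2\ge c\min(\tau,n\tau^2)$. Put
$$H(\beta)=\tfrac12\|A\beta\|^2+f(\beta)-f(0).$$
This function is convex, sign-neutral and of order $d$. Averaging over sign changes shows that setting a block, or the remaining coordinates, to zero cannot increase $H$. In particular, $H\ge0$.

If $w_1,\dots,w_N$ have disjoint supports, each term of $H$ ignores at least one of them. Therefore
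$$\sum_{I\subset[N]}(-1)^{|I|}H\Big(\beta+\sum_{i\in I}w_i\Big)=0.\tag{C.1}$$

**Step 1: directions in which $H$ is small.** Let $\beta^*$ be a signal in one block, and put $\rho=\|A\beta^*\|$. Optimality gives $H(\hat\beta)\le\langle y,A\hat\beta\rangle$. Let $\bar\beta$ be the expectation of the restriction of $\hat\beta$ to that block. By Jensen's inequality and Cauchy–Schwarz,
$$\|A(\bar\beta-\beta^*)\|\le\delta,\qquad H(\bar\beta)\le\rho^2+\rho\delta+\tau\sqrt{2mN}\,\delta.\tag{C.2}$$

A vector $b$ in block $k$ with coordinate sum $t$ satisfies $\|Ab\|^2=(1-\varepsilon^2)t^2+\varepsilon^2\|b\|^2$ and
$$b=\frac t\varepsilon(\varepsilon e_{k,1})-\sum_{i\ge2}2b_i\,\frac{e_{k,1}-e_{k,i}}2 .$$
The absolute values of these coefficients sum to at most $4\sqrt N\|Ab\|/\varepsilon=\|Ab\|/(2\delta)$. Thus the hull of the signals $\pm\varepsilon e_{k,1}$ and $\pm(e_{k,1}-e_{k,i})/2$ contains the ball $\|Ab\|\le2\delta$ in the block.

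These signals have $\rho\le\varepsilon$. By (C.2) and (F1), $H(b)\le\omega$ for all $b$ in a block with $\|Ab\|\le\delta$. Taking convex combinations over blocks gives, with $c_1=1/(8\sqrt N)$,
$$H(v)\le\omega\quad\text{for }v\in V,\ \|v\|_1\le c_1.\tag{C.3}$$
Put $a=\sqrt\omega\ge\delta$, and apply (C.2) to $\beta^*=\pm2ae_{k,1}$. Then $H(\bar\beta)\le7\omega$ and $H(\beta^*-\bar\beta)\le\omega$, so
$$H(\pm ae_{k,1})\le4\omega.\tag{C.4}$$

**Step 2: a doubling inequality.** Put $\xi_i=\sum_ke_{k,i}$, $\xi_I=\sum_{i\in I}\xi_i$ and $\psi(t)=H(t\xi_1)$. The function $\psi$ is nondecreasing for $t\ge0$. Let $\theta=1-1/(4N)$. By (C.3) and convexity,
$$H(\theta\beta+v)\le H(\beta)+\omega\quad\text{for }v\in V,\ \|v\|_1\le c_1/(4N).\tag{C.5}$$

Let $mt\le c$ and $u=\theta t/d$. The differences $\xi_i-\xi_1$ lie in $V$ and have $\ell_1$ norm at most $2m$. Hence (C.5) gives $H(u\xi_I)\le\psi(t)+\omega$ for $|I|\le d$. By (C.1), $H(u\xi_{[N]})\le(2^N-1)(\psi(t)+\omega)$. Applying (C.5) again,
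$$\psi(\theta^2Nt/d)\le2^N(\psi(t)+\omega).$$
Since $\theta^2N/d>1$, a bounded number of iterations gives, after reducing $c$,
$$\psi(3t)\le C(\psi(t)+\omega)\quad\text{for }mt\le c.\tag{C.6}$$

**Step 3: adding one block at a time.** Let $\beta$ be the restriction of $t\xi_1$ to the first $k-1$ blocks, and put $S=\omega+\psi(3t)$. By (C.3), (C.4) and convexity,
$$0\le H(\beta+xe_{k,1}+v)\le2S\quad\text{for }|x|\le a/3,\ v\in V,\ \|v\|_1\le c_1/3.$$
By (F2), this function is $CS$-Lipschitz in $v$, in the $\ell_1$ norm, for $\|v\|_1\le c_1/6$.

Let $g(x)=H(\beta+xe_{k,1})$ on $[-a/3,a/3]$. Apply (C.1) at $\beta+xe_{k,1}$ with $w_i=he_{k,i}$, and replace each $he_{k,i}$ by $he_{k,1}$. Each argument moves by a vector in $V$ of $\ell_1$ norm at most $2Nh$. Since $a$ is small, the Lipschitz bound applies. Thus every $N$-th difference of $g$ with step $h$ has absolute value at most $CSh$.

We use Marchaud's inequality [15, Chapter 2, §8]. For a continuous $g$ on an interval of length $\ell$, let $\mathrm{mod}_j(g,t)$ be the largest absolute $j$-th difference with step at most $t$. For $N>2$,
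$$\mathrm{mod}_2(g,t)\le C_Nt^2\Big\{\int_t^\infty\frac{\mathrm{mod}_N(g,h)}{h^3}\,dh+\frac{\|g\|_\infty}{\ell^2}\Big\}.$$
Our $g$ is even, so $g(t)-g(0)\le CS(t+t^2/\omega)$ for $t\le a/3$. Sum over the blocks and use (C.6):
$$\psi(t)\le C(mt+mt^2/\omega)(\omega+\psi(t)).$$
For small $\kappa$ we have $m\omega\le1$. Taking $t=c_2\sqrt{\omega/m}$, with $c_2$ small and independent of $\kappa$, therefore gives $\psi(t)\le\omega$.

**Step 4: the zero signal.** For $\beta^*=0$, optimality and $H\ge0$ give
$$H(\beta)\ge\tau\langle z,A\beta\rangle-\tau\langle z,A\hat\beta\rangle\quad\text{for every }\beta.$$
Take $\beta=t\sum_k\mathrm{sgn}\langle z,Ae_{k,1}\rangle\,e_{k,1}$. By sign-neutrality, $H(\beta)=\psi(t)\le\omega$. Taking expectations yields
$$\omega\ge\sqrt{2/\pi}\,mt\tau-\omega .$$
Hence $\omega\ge c_2^2m\tau^2/(2\pi)$. This contradicts $\omega\le C\kappa m\tau^2$ when $\kappa$ is small. ∎

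## D Proof of Proposition 4

Use the setting of Appendix A.1, with $G_0$ block diagonal with $2\times2$ blocks of ones. Then $r=p/2$, and we take $\delta^2=r/400$. All columns have equal norm, so normalization preserves the form (1). Stationarity means
$$\big(A_\varepsilon(y-\hat\mu)\big)_j=\lambda\big\{1+\alpha(R|\hat\beta|)_j\big\}\zeta_j,\qquad\zeta_j\in\partial|\hat\beta_j|.\tag{D.1}$$

Choose two blocks, and give each the coefficients $(2\delta+1)(1,-1)/\varepsilon$. On a good outcome $\|\hat\beta-\beta^*\|\le2\delta/\varepsilon$, so $|\hat\beta_j|\ge1/\varepsilon$ on these four coordinates. Multiplying (D.1) by $\hat\beta_j$ and summing,
$$\lambda\|\hat\beta\|_1+\lambda\alpha|\hat\beta|^\top R|\hat\beta|=\langle y-\hat\mu,\hat\mu\rangle\le C.$$
Varying the two blocks gives $\lambda\le C\varepsilon$ and $\lambda\alpha R_{jk}\le C\varepsilon^2$ for all $j,k$.

For $\beta^*=0$, every good outcome has $\|\hat\beta\|\le2\delta/\varepsilon$. Then (D.1) gives $\|\Pi(z-\hat\mu)\|\le C\varepsilon$, so $\|\Pi z\|\le2\delta+C\varepsilon$. For small $\varepsilon$ this contradicts (F3). ∎

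## E Proof of Theorem 5

We join every two points of a fine net by a segment. We then show that pairwise terms can confine the estimator to these segments and make the objective affine on each.

Choose a finite set $\mathcal N\subset\mathbb R^p$ with at least two points, within $\ell_1$ Hausdorff distance $\eta/2$ of $\Theta$. Choose it so that all coordinates of all its points are algebraically independent over $\mathbb Q$, and $Xa\ne Xb$ for distinct $a,b\in\mathcal N$. Let $\Gamma$ be the union of all segments $[a,b]$, and let $\Gamma_{jk}$ be its projection to coordinates $j,k$.

A *formal point* is a probability vector on $\mathcal N$ with at most two nonzero weights. It represents a point of $\Gamma$. Call it a *$(j,k)$-crossing* if another formal point has the same coordinates $j,k$.

No three projected points of $\mathcal N$ are collinear. So there are finitely many crossings, each arising from the interiors of two segments with four distinct endpoints. The weights of a $(1,2)$-crossing are rational functions that depend nontrivially on second coordinates. The weights of a $(1,3)$-crossing do not involve second coordinates. Therefore
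$$\text{no formal point is both a }(1,2)\text{-crossing and a }(1,3)\text{-crossing}.\tag{E.1}$$
In particular, formal points correspond bijectively to points of $\Gamma$.

**Lemma E.1.** *If $(\beta_j,\beta_k)\in\Gamma_{jk}$ for all $j\ne k$, then $\beta\in\Gamma$.*

*Proof.* For each pair $j,k$, choose a segment and a formal point $\pi^{jk}$ on it that agrees with $\beta$ in these coordinates. We first show that for any three indices $j,k,l$, one formal point agrees with $\beta$ on all three.

If the three chosen segments coincide, this holds because every coordinate is injective on a segment. Otherwise, compose the three affine relations $\beta_j\mapsto\beta_k\mapsto\beta_l\mapsto\beta_j$ given by the segments. The slope of the composition is a product of three ratios, one for each coordinate. A ratio has the form $(b_k-a_k)/(b'_k-a'_k)$, and is nonconstant when the two segments differ. By algebraic independence, the slope is not $1$.

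Thus $\beta_j,\beta_k,\beta_l$ lie in the field $\mathbb F$ generated by coordinates $j,k,l$ of the points of $\mathcal N$. Take a fourth index $i$. The weights of $\pi^{ij},\pi^{ik},\pi^{il}$ are determined by $\beta_j,\beta_k,\beta_l$, so they lie in $\mathbb F$. All three formal points have $i$-th coordinate $\beta_i$. The numbers $a_i$, $a\in\mathcal N$, are linearly independent over $\mathbb F$, so the three formal points coincide.

Now let $\pi$ agree with $\beta$ on $1,2,3$. By (E.1), there is $k\in\{2,3\}$ for which $\pi$ is not a $(1,k)$-crossing. For every other $i$, the formal point agreeing with $\beta$ on $1,k,i$ must be $\pi$. Hence $\pi$ represents $\beta$. ∎

Both (E.1) and Lemma E.1 are invariant under translation. Translating by at most $\eta/2$, we may assume that $0\in\mathcal N$ and that $\mathcal N$ is within Hausdorff distance $\eta$ of $\Theta$.

**The penalty.** On $\Gamma$, define
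$$q((1-\theta)a+\theta b)=\frac{\theta(1-\theta)}{2n}\|X(a-b)\|^2 .$$
With $\ell(\beta)=\|y-X\beta\|^2/(2n)$, we have
$$(\ell+q)((1-\theta)a+\theta b)=(1-\theta)\ell(a)+\theta\ell(b).\tag{E.2}$$

By (E.1), a Lipschitz partition of unity gives $q=q_2+q_3$, where $q_k\ge0$ vanishes near the $(1,k)$-crossings. Then $q_k$ defines a continuous function on $\Gamma_{1k}$ that is Lipschitz on each of its finitely many segments, and hence on their union. Extend it to a nonnegative Lipschitz function on $\mathbb R^2$. Put
$$g(\beta)=\sum_{j<k}\mathrm{dist}_{\ell_1}\big((\beta_j,\beta_k),\Gamma_{jk}\big),\qquad f(\beta)=q_2(\beta_1,\beta_2)+q_3(\beta_1,\beta_3)+Mg(\beta).$$
This penalty is pairwise and $f(0)=0$. By Lemma E.1, $g$ vanishes exactly on $\Gamma$.

**Local minimizers lie on $\Gamma$.** The function $g$ is coercive, and is affine on each member of a finite cover of $\mathbb R^p$ by closed polyhedra. Choose $g_0>0$ below every positive minimum of $g$ on one of these polyhedra.

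If $0<g(\beta)<g_0$, a polyhedron containing $\beta$ also contains a zero of $g$. Hoffman's bound [16] states that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. It gives such a zero $\beta'$ with $\|\beta-\beta'\|\le C_1g(\beta)$, where $C_1$ does not depend on $\beta$. Thus $g$ decreases from $\beta$ toward $\beta'$ at rate at least $1/C_1$.

Work on the event $\|z\|^2\le2n/\gamma$, which has probability at least $1-\gamma/2$. On it, $y$ is bounded uniformly over $\beta^*\in\Theta$. For large $M$, the condition $L_f(\beta)\le L_f(0)$ implies $g(\beta)<g_0$. On this bounded set, $\ell+q_2+q_3$ has a Lipschitz constant $C_2$ independent of $M$. Take also $M>C_1C_2$. Then every local minimizer with $L_f(\beta)\le L_f(0)$ lies on $\Gamma$.

If $Mg$ is replaced by the sum of the $\{0,\infty\}$-valued indicators of the sets $\Gamma_{jk}$, every point of finite value lies on $\Gamma$.

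**Uniqueness.** Almost surely the values $\ell(a)$, $a\in\mathcal N$, are distinct. By (E.2), the objective is strictly monotone along every segment. Every two points of $\mathcal N$ are joined, so the only possible local minimizer on $\Gamma$ is
$$\tilde\beta=\arg\min_{a\in\mathcal N}\ell(a).$$
It is indeed one, since $L_f$ has a global minimizer.

**Error.** Put $\tau=\sigma/\sqrt n$. Choose $\check\beta\in\Theta$ within $\eta$ of $\tilde\beta$. Some point of $\mathcal N$ is within $\eta$ of $\beta^*$, and $\ell$ is uniformly Lipschitz near $\Theta$ on our event. We may decrease $\eta$ at the outset so that $\eta\le\tau$ and $\ell(\check\beta)\le\ell(\beta^*)+\tau^2/2$.

Let $\Delta=\|X(\check\beta-\beta^*)\|/\sqrt n$, and let $W$ be as in (F4). Then $\Delta^2\le2\tau\sqrt W\Delta+\tau^2$, so $\Delta^2\le\tau^2(4W+2)$. By (F4), with probability at least $1-\gamma/2$,
$$W\le4s\log(2ep/s)+4\log(2/\gamma).$$
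Since $\|X(\tilde\beta-\check\beta)\|/\sqrt n\le\eta\le\tau$, the theorem follows. ∎
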